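# Universal Dynamics of the Squared Multiplier Method for Convex Programs with Matrix Inequalities

Claude

*Autonomous unpublished manuscript*

## Introduction

Evtushenko [1] removed the sign constraints on Lagrange multipliers by writing them as squares, and proved that the gradient method for the resulting maximin problem converges locally. For strongly convex programs with scalar inequalities it also converges globally. We study the continuous method when the constraints are $2\times2$ matrix inequalities and the multipliers have the form $WW^T$.

Even with a separable, strongly convex quadratic objective and regular linear constraints, the method can imitate any smooth flow on a torus. The imitation takes place on an attracting set. It holds up to a change of time scale, one additional rotation and an arbitrarily small error (Theorem 1). For the same class of programs, it is PSPACE-hard to decide whether the method converges from a given starting point (Theorem 2).

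We deduce examples with strange attractors and with exponentially small probability of success. We also give a first-order modification that converges from all nonsingular initial multipliers, for analytic, strongly convex, strictly feasible programs.

## §1. The problem and the method

Consider the problem

$$\text{minimize } F(x)\quad\text{subject to}\quad h^j(x)\preceq0,\quad 1\le j\le c,\quad x\in\mathbb R^n. \tag{1}$$

Here $F$ is strongly convex with modulus $\mu$, and the $h^j$ are convex functions with values in the symmetric matrices. We write $h=(h^1,\dots,h^c)$, multiply such tuples block by block, and put $\langle p,q\rangle=\sum_j\operatorname{tr}p^jq^j$.

With square matrices $W^j$, the Lagrangian of [1] becomes

$$H(x,W)=F(x)+\langle WW^T,h(x)\rangle .$$

This is the substitution of Burer and Monteiro [2], taken at full rank. The gradient method is

$$\dot x=-H_x,\qquad \dot W=H_W=2h(x)W. \tag{2}$$

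A nonsingular $W$ remains nonsingular. The multiplier $\Lambda=WW^T$ satisfies the closed system

$$\dot x=-F_x-h_x^T\Lambda,\qquad \dot\Lambda=M(\Lambda)h(x),\qquad M(\Lambda)q=2(q\Lambda+\Lambda q). \tag{3}$$

Suppose first that all blocks are scalar, that $(x_*,\Lambda_*)$ is a Kuhn–Tucker pair, and that $\Lambda(0)>0$. By convexity, the derivative of Volterra's function

$$\tfrac12\|x-x_*\|^2+\tfrac14\sum_j(\Lambda^j-\Lambda_*^j\ln\Lambda^j)$$

is at most $-\mu\|x-x_*\|^2$. Hence the trajectory is bounded and $x(t)\to x_*$. This argument is known; see [3] for general coordinatewise substitutions in convex-concave games.

For matrix blocks, the full-rank substitution creates no spurious second-order points [4]. However, its gradient fields do not commute [5], and the argument above is lost. Several negative results are known in neighboring settings:

- A substitution whose metric is not Hessian can cause linear regret against adversarially changing losses [6].
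- Descent-ascent can fail under Polyak–Łojasiewicz conditions [7], and can have spurious attractors in nonconvex-nonconcave problems [8].
- Replicator dynamics in general-sum games can approximate arbitrary dynamics [9].
- Predicting online gradient descent is PSPACE-hard [10].

Our results concern one fixed convex program of the following kind.

**Definition.** Problem (1) is *elementary* if:

1. $F$ is a separable, strongly convex quadratic function;
2. all blocks are $2\times2$, and $h$ is a linear bijection of $\mathbb R^n$ onto the space of $c$-tuples of symmetric blocks;
3. $x_*=0$ is the solution, and its multiplier $\Lambda_*$ is positive definite.

An elementary problem is a second-order cone program. Conditions 1–3 give the analogues of the three assumptions in [1]: a positive definite $H_{xx}$, independent constraint gradients, and strict complementarity. The local theorem of [1] also remains true. Indeed, $\|\delta x\|^2+\langle\delta\Lambda,M(\Lambda_*)^{-1}\delta\Lambda\rangle$ is nonincreasing for the linearization of (3), and is constant only on the zero solution. Thus $(0,\Lambda_*)$ is exponentially stable.

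We shall prescribe the normal form of (3) near this point. Realizing vector fields on invariant manifolds is an established strategy; see, for example, [11]. The source of instability resembles the explosive three-wave interaction of plasma physics [12]. The main new step is Lemma 1, which shows that noncommuting $2\times2$ blocks make the interaction coefficients arbitrary.

## §2. Universality and hardness proofs

In this section $|\cdot|$ is the maximum norm, and a prime denotes differentiation with respect to an auxiliary time.

**Definition.** A *resonant system* $z'=Z(z)$ consists of complex equations

$$a_k'=-\gamma_ka_k+\sum_{l,m}U^m_{kl}\,b_m\bar a_l,\qquad b_m'=-\gamma_mb_m+\sum_{k,l}V^m_{kl}\,a_ka_l, \tag{4}$$

and possibly some *idle* equations $z_k'=-z_k$, for which we put $\gamma_k=1$. The three groups of variables have disjoint index sets. All coefficients are real, all $\gamma$ are positive, and $V^m_{kl}=V^m_{lk}$.

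Assign the frequency $\omega_k=1$ to the variables $a$, frequency $2$ to the variables $b$, and frequency $5$ to idle variables. Put $\Omega=\operatorname{diag}(\omega_k)$. The field $Z$ commutes with the rotations $e^{i\Omega t}$.

**Lemma 1.** *Let a resonant system and a radius $R$ be given. After suitable idle variables are added, the following holds for every small $\varepsilon>0$. There are an elementary problem and smooth coordinates $z$, centered at $(0,\Lambda_*)$, in which (3) has the form*

$$\dot z=i\Omega z+\varepsilon Z(z)+\varepsilon^2\mathcal R_\varepsilon(z),\qquad |z|\le R. \tag{5}$$

*Here $\mathcal R_\varepsilon(0)=0$, and the derivatives of $\mathcal R_\varepsilon$ of each order are bounded uniformly in $\varepsilon$. On this ball $\Lambda\succ0$ and $(\nu/\varepsilon)x=\operatorname{Re}z+O(\varepsilon)$, where $\nu>0$ does not depend on $\varepsilon$.*

*If $R$ and the coefficients of $Z$ are bounded by a constant, then $n$, $1/\nu$, the first-order error bounds and the required size of $1/\varepsilon$ are polynomial in the number of variables of (4).*

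**Proof.** Take every block of $\Lambda_*$ equal to $\operatorname{diag}(4,1)$. Introduce the scalar product $(p,q)_*=\langle p,M(\Lambda_*)q\rangle$ and the trilinear form

$$T(p,q;r)=\langle p,M(M(\Lambda_*)r)q\rangle=4\langle pq+qp,\;r\Lambda_*+\Lambda_*r\rangle .$$

*Step 1: prescribing $T$.* Let $t_{klm}=t_{lkm}$ be any real array. We claim that, for small $\nu>0$ and enough blocks, there are $(\cdot,\cdot)_*$-orthonormal tuples $E_k$ with $T(E_k,E_l;E_m)=\nu t_{klm}$.

In a single block put

$$J=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad D=\begin{pmatrix}1&0\\0&-1\end{pmatrix}.$$

Since $J^2=I$ and $JD+DJ=0$, we have

$$T(J,J;D)=48,\qquad T(J,D;J)=T(D,J;J)=0 .$$

We build the linear map $E(x)=\sum x_kE_k$ block by block. Given indices $k,l,m$, not necessarily distinct, and a real $\beta$, append the four blocks

$$\beta\,(\sigma_1x_kJ+\sigma_2x_lJ+\sigma_1\sigma_2x_mD),\qquad \sigma_1,\sigma_2=\pm1. \tag{6}$$

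On summing over the signs, a trilinear term survives only if it uses each of the three summands once. The contribution of (6) to $T(E(x),E(y);E(u))$ is therefore

$$192\beta^3(x_ky_l+x_ly_k)u_m .$$

Its contribution to the Gram matrix of the $E_k$ is diagonal and of size $O(\beta^2)$.

The displayed forms span all trilinear forms symmetric in the first two arguments. So we obtain $\nu t$ using numbers $\beta=O(\nu^{1/3})$. For small $\nu$ the diagonal Gram entries are below one. Raise the $k$th entry to one by appending two blocks $\pm\beta_kx_kJ$, whose contributions to $T$ cancel. The claim follows.

To complete the $E_k$ to an orthonormal basis, append spare blocks. Take a blockwise orthonormal basis, and select from it distinct elements $\tilde E_k$ supported in the spare blocks. The orthogonal map

$$p\mapsto p-\sum_k(p,E_k-\tilde E_k)_*(E_k-\tilde E_k)$$

sends $\tilde E_k$ to $E_k$, so it gives the required basis $E_1,\dots,E_n$. The new indices will be idle.

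*Step 2: the program.* Put

$$h(x)=\sum_k\omega_kx_kE_k,\qquad F(x)=\varepsilon\sum_k\gamma_kx_k^2-\langle\Lambda_*,h(x)\rangle . \tag{7}$$

This problem is elementary. Let $s_k=\langle E_k,\Lambda-\Lambda_*\rangle$, so that $\Lambda-\Lambda_*=\sum s_mM(\Lambda_*)E_m$. With $T_{klm}=T(E_k,E_l;E_m)$, system (3) is exactly

$$\dot x_k=-\omega_ks_k-2\varepsilon\gamma_kx_k,\qquad \dot s_k=\omega_kx_k+\sum_{l,m}T_{klm}\,\omega_lx_ls_m .$$

For $\zeta=(\nu/\varepsilon)(x+is)$ it reads $\dot\zeta=i\Omega\zeta+\varepsilon Y(\zeta)$, where

$$Y_k=-\gamma_k(\zeta_k+\bar\zeta_k)+\frac1{4\nu}\sum_{l,m}T_{klm}\,\omega_l(\zeta_l+\bar\zeta_l)(\zeta_m-\bar\zeta_m).$$

*Step 3: the normal form.* Give $\zeta_l$ the frequency $\omega_l$ and $\bar\zeta_l$ the frequency $-\omega_l$. Call a monomial of $Y_k$ resonant if its total frequency is $\omega_k$. Among $1,2,5$, the only quadratic resonances are $2=1+1$ and $1=2-1$.

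Let $k,l$ have frequency one and $m$ frequency two. The coefficient of $\zeta_m\bar\zeta_l$ in $Y_k$ is $(t_{klm}-2t_{kml})/4$. The resonant quadratic part of $Y_m$ is $\frac14\sum_{k,l} t_{mkl}\zeta_k\zeta_l$. Choose

$$t_{kml}=t_{mkl}=4V^m_{kl}-U^m_{kl}+U^m_{lk},\qquad t_{klm}=8V^m_{kl}+2U^m_{kl}+2U^m_{lk},$$

and set all other entries of $t$ to zero. The resonant part of $Y$ is then $Z$.

Form $Q_k$ by dividing each nonresonant term of $Y_k$, of frequency $\omega$, by $i(\omega-\omega_k)$. For small $\varepsilon$, the substitution $z=\zeta-\varepsilon Q(\zeta)$ is invertible on any fixed ball. It gives

$$\dot z=i\Omega z+\varepsilon Z(\zeta)-\varepsilon^2\,dQ(\zeta)Y(\zeta),$$

which is (5). Since $s=O(\varepsilon/\nu)$, we have $\Lambda\succ0$.

Finally, there are polynomially many groups (6), so $1/\nu$ can be taken polynomial. The numbers $T_{klm}$ are bounded, $Y$ and $Q$ have degree two, and the divisors $\omega-\omega_k$ are nonzero integers. This proves the last assertion. ∎

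**Definition.** A field $g$ on $\mathbb C^m$ is *admissible* if its components are real linear combinations of monomials $v_kv_l\bar v_j$ with $0\le k,l,j\le m$, where $v_0=1$.

For an admissible $g$ and a number $\chi\ge0$, put $G=2|a_0|^2-|a_{m+1}|^2-\chi|a_1|^2$. Consider the system

$$\begin{aligned}a_0'&=(G-1)a_0,\\ a_j'&=(G-1)a_j+a_0|a_0|^2g_j(a_1/a_0,\dots,a_m/a_0),\qquad1\le j\le m,\\ a_{m+1}'&=(G-5)a_{m+1}+4a_0|a_0|^2 .\end{aligned} \tag{8}$$

Every nonlinear term is a real multiple of some $a_ka_l\bar a_j$. Replace this product by $b_{kl}\bar a_j$, and add the equations

$$b_{kl}'=K(a_ka_l-b_{kl}),\qquad K\ge1 .$$

The result is a resonant system, which we call the *$K$-lift* of (8).

**Lemma 2.** *For $a_0\ne0$ put $P=|a_0|^2$, $\theta=\arg a_0$, $\sigma=a_{m+1}/a_0$ and $v_j=a_j/a_0$. Use the integral of $P$ along the trajectory as a new time. Then (8) becomes $\theta'=0$, $v'=g(v)$ and*

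$$(\ln P)'=2\big(2-|\sigma|^2-\chi|v_1|^2-1/P\big),\qquad \sigma'=4(1-\sigma/P). \tag{9}$$

*When $\chi v_1=0$, the equilibrium $P=\sigma=1$ of (9) is exponentially stable.*

**Proof.** The equations follow by differentiation, since $G$ is real. The linearization in $(\ln P,\operatorname{Re}\sigma)$ has matrix $\begin{pmatrix}2&-4\\4&-4\end{pmatrix}$, with trace $-2$ and determinant $8$. The eigenvalue for $\operatorname{Im}\sigma$ is $-4$. ∎

The next lemma is quoted from [13, Theorem 4.1] and [14, Theorem 9.1]. Manifolds are compact and without boundary. An invariant manifold $N$ of a diffeomorphism $\Psi$ is *$r$-normally attracting* if $TN$ has a continuous invariant complement $N^s$ such that

$$\|d\Psi^k|_{N^s_z}\|\cdot\max\big(1,\|(d\Psi^k|_{T_zN})^{-1}\|\big)^r$$

tends to zero exponentially in $k$, uniformly in $z\in N$.

**Lemma 3.** *(a) Let $N$ be an $r$-normally attracting $C^r$ manifold of $\Psi$. Every map sufficiently $C^r$-close to $\Psi$ near $N$ has an $r$-normally attracting manifold, which tends to $N$ in $C^r$ as the map tends to $\Psi$. It attracts a neighborhood exponentially, and it is the largest invariant subset of a fixed neighborhood of $N$.*

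*(b) Let $Z^0,Z^1$ be smooth fields, and let $N$ be a smooth manifold of equilibria of $Z^0$. Suppose that at each point of $N$ all but $\dim N$ eigenvalues of $dZ^0$ have negative real part. Let $\Pi$ be the projection on $TN$ along the range of $dZ^0$. For every $r$ and small $\delta$, the field $Z^0+\delta Z^1$ has an invariant manifold $N_\delta$ that is $r$-normally attracting for its time-one map. There are parametrizations $N\to N_\delta$ tending to the inclusion in $C^{r+1}$, in which the field is $\delta\Pi Z^1+o(\delta)$ in $C^r$.*

For the next two lemmas, fix a deterministic linear-space Turing machine whose language is PSPACE-complete [15]. A *constant* is a number independent of the input word. A polynomial system is *sparse* if its degree, its coefficients and the number of terms in each equation are bounded by constants. An *$\eta$-solution* of $v'=g(v)$ from $v^0$ is a $C^1$ curve with $|v(0)-v^0|\le\eta$ and $|v'-g(v)|\le\eta$.

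**Lemma 4.** *For each small constant $\rho>0$ there are constants $B,\eta_1>0$ with the following property. From an input word one can construct, in polynomial time, a sparse admissible field $g$ and an integer point $v^0$ such that every $\eta_1$-solution from $v^0$ satisfies $|v|\le B$. If the word is rejected, $|v_1|\le3\rho$ at all times. If it is accepted, $|v_1-1|\le3\rho$ at all large times.*

**Proof.** We use Branicky's two registers [16], with error correction in the spirit of [17]. Encode configurations as bit strings, so that one step is a map $\Phi$ in which each output bit depends on boundedly many input bits. Arrange that the first bit is $0$ initially and until acceptance, and $1$ from then on.

Extend $\Phi$ multilinearly, and let $S(u)=3u^2-2u^3$ act on each coordinate. We have $S'(0)=S'(1)=0$. Hence, for small $\rho$ and a bit string $y$, the inequality $|Y-y|\le\rho$ implies

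$$|S(Y)-y|\le\rho/8,\qquad |\Phi(S(Y))-\Phi(y)|\le\rho/8 .$$

For an even $q$ put $A_\pm=(3(1\pm\xi_1)/4)^q$, and consider the real system

$$\begin{aligned}\xi_1'&=-\xi_2+\xi_1(1-\xi_1^2-\xi_2^2),& X'&=A_+\,(\Phi(S(Y))-X),\\ \xi_2'&=\xi_1+\xi_2(1-\xi_1^2-\xi_2^2),& Y'&=A_-\,(S(X)-Y).\end{aligned} \tag{10}$$

Start at $\xi=(0,-1)$, with $X$ and $Y$ equal to the initial configuration. For small $\eta_0$, an $\eta_0$-solution has $\xi$ close to the unit circle, with angular speed close to one. A half-turn with $\xi_1\ge0$ lasts at most four time units. During it,

$$A_-\le(3/4)^q,\qquad \int A_+\ge(9/8)^q .$$

Suppose that at the start of this half-turn $|Y-y|\le\rho/2$ and $|X-y|\le\rho$, where $y$ is a configuration. As long as $|X|,|Y|\le2$, the register $Y$ moves by at most $C(3/4)^q+4\eta_0$. This is below $\rho/2$ for large $q$ and small $\eta_0$.

By variation of constants, $X$ then stays within $\rho/8+4\eta_0$ of

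$$\Phi(y)+e^{-\int A_+}(X_{\rm start}-\Phi(y)).$$

So the bound $2$ is not reached, and at the end $|X-\Phi(y)|\le\rho/2$, again for large $q$ and small $\eta_0$. In the next half-turn the registers exchange roles, and the initial inequalities are restored with $\Phi(y)$ in place of $y$. A coordinate whose bit does not change stays within $2\rho$ of that bit. The numbers $q,\eta_0$ are constants, so (10) is sparse.

It remains to make (10) admissible. Denote its variables by $u_j$, with $u_1=X_1$. Introduce complex variables $v_j$ with $\operatorname{Re}v_j=u_j$. Order the factors of each monomial of (10). For every initial product $\pi=\tilde\pi u_j$, introduce a further variable with the equation

$$v_\pi'=L\big(v_{\tilde\pi}(v_j+\bar v_j)/2-v_\pi\big).$$

The empty product is represented by $1$. In the equation for $v_j$, replace each monomial $\pi$ by $v_\pi$, and add $\bar v_j-v_j$. This field is admissible and sparse. Start each $v_\pi$ at the initial value of $\pi$.

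Put $e_\pi=v_\pi-\pi(u)$. While $|u|\le3$ and all $|e_\pi|\le1$, an $\eta_1$-solution satisfies

$$e_\pi'=-L(e_\pi-u_je_{\tilde\pi})+O(1),$$

with a bound independent of $L$. Induction on the degree gives $|e_\pi|\le C(\eta_1+1/L)$. Take $L$ large and $\eta_1$ small. Then $u$ is an $\eta_0$-solution of (10), and the provisional bounds are never reached. The added term damps $\operatorname{Im}v_j$ at rate $2$, so $|\operatorname{Im}v_j|\le\rho$. ∎

**Lemma 5.** *There are constants $R,\eta>0$ with the following property. From an input word one can construct, in polynomial time, a sparse resonant system and a point $z^0$. Suppose that a curve has $|z(0)-z^0|\le\eta$, and satisfies*

$$|z'-Z(z)|\le\eta|z| \tag{11}$$

*as long as $|z|\le R$. Then $|z|<R$ at all times. If the word is accepted, $z\to0$. If it is rejected, $|a_0|\ge1/2$ at all times. Any number of idle variables, with $z^0_k=0$, may be added.*

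**Proof.** Put $\chi=4$. By Lemma 2 we can fix $\rho$ so small that $4(1-3\rho)^2\ge3$, and that $1/2\le P\le2$ on every $\rho$-solution of (9) from the equilibrium, provided $|v_1|\le3\rho$. Take $g$ from Lemma 4, and let $Z$ be the $K$-lift of (8). Define $z^0$ by

$$a_0=a_{m+1}=1,\qquad a_j=v_j^0,\qquad b_{kl}=a_ka_l .$$

*A ball attracted to zero.* Let $C_0\ge1$ bound the sum of the moduli of the cubic coefficients in each equation of (8). Put $r_0=1/(2C_0)$. Suppose $|z|\le r_0$ and $\eta\le1/4$. The modulus of a largest coordinate has derivative at most $-|z|+C_0|z|^2+\eta|z|$, or at most $-K(|z|-|z|^2)+\eta|z|$ if it is a variable $b$. Both bounds are at most $-|z|/4$. So a curve that enters this ball tends to zero, whatever $K\ge1$ is.

*Choice of the constants.* Choose $0<P_0<1/2$ with $\sqrt{P_0}\max(B,2000)\le r_0/2$. Consider the region

$$\mathcal D:\qquad P_0\le P\le2000,\qquad|\sigma|\le2000,\qquad|v|\le B+1 .$$

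Take $R>1+|a|+|a|^2$ on $\mathcal D$. Follow the curve while $a\in\mathcal D$ and $|z|\le R$.

The errors $e_{kl}=b_{kl}-a_ka_l$ satisfy $e_{kl}'=-Ke_{kl}+O(1)$, with a bound independent of $K$. Hence $|e|\le C(\eta+1/K)$, and $a$ satisfies (8) with an error of the same order. The idle variables are bounded by $\eta R$.

Fix a large integer $K$ and a small $\eta$ so that two conditions hold. First, $e$ and the idle variables are at most $r_0/2$. Second, in the time of Lemma 2, $v$ is an $\eta_1$-solution of $v'=g(v)$ and $(\ln P,\sigma)$ is a $\rho$-solution of (9). In particular $|z|<R$ and $|v|\le B$.

*The only exit from $\mathcal D$ is $P=P_0$.* We use the time of Lemma 2. The errors in (9) are at most one, so $\operatorname{Re}\sigma$ stays positive and $(\ln P)'\le5$. If $P\ge8$ and $\operatorname{Re}\sigma\le2$, then $(\operatorname{Re}\sigma)'\ge2$. Thus, in any interval on which $P\ge8$, we have $\operatorname{Re}\sigma\ge2$ after one time unit, and from then on $P$ decreases. It follows that $P\le8e^5<1200$. Also $|\sigma|$ decreases when it exceeds $5P/4$, so $|\sigma|\le1500$.

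*Conclusion.* If the word is rejected, $P\ge1/2$ forever by the choice of $\rho$.

Suppose it is accepted and $P>P_0$ forever. Then the time of Lemma 2 tends to infinity. Eventually $4|v_1|^2\ge3$ and $(\ln P)'\le-1$, a contradiction. So $P=P_0$ at some moment. At that moment $|a|\le r_0/2$, and hence $|z|\le r_0$. ∎

**Theorem 1.** *Let $f$ be a smooth vector field on the torus $\mathbb T^d$, $d\ge0$, let $r\ge1$ be an integer, and let $\eta>0$. There are an elementary problem and a number $\kappa>0$ such that (3) has an exponentially attracting invariant $C^r$ torus in the region $\Lambda\succ0$. This torus has coordinates $(\psi,\theta)\in\mathbb T^d\times\mathbb T^1$ in which*

$$|\dot\theta-1|<\eta,\qquad \frac{d\psi}{d\theta}=\kappa\big(f(\psi)+\Delta(\psi,\theta)\big),\qquad\|\Delta\|_{C^r}<\eta. \tag{12}$$

*The starting points of (2) attracted to this torus form a nonempty open set, and for them $x(t)$ has no limit.*

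**Proof.** By $C^r$ approximation we may assume that

$$f_j(\psi)=\sum_{\|k\|_1\le k_0}(A_{jk}\sin k\cdot\psi+B_{jk}\cos k\cdot\psi),\qquad k\in\mathbb Z^d .$$

*An admissible field.* Use complex variables $u_1,\dots,u_d$, $\iota$, and $y_k$ for $0<\|k\|_1\le k_0$. Put $y_0=1$. For each $k\ne0$ choose $\tilde k$ with $\|\tilde k\|_1=\|k\|_1-1$ and $k-\tilde k=\pm e_l$, where $e_l$ is a coordinate vector. Let $u^{(k)}$ be $u_l$ for the plus sign and $\bar u_l$ for the minus sign. Define $g$ by

$$\begin{aligned}u_j'&=u_j(1-|u_j|^2)+\delta u_j\sum_k(A_{jk}y_k+B_{jk}\,\iota\,\bar y_k),\\ \iota'&=-\bar\iota-\iota|\iota|^2,\qquad y_k'=y_{\tilde k}u^{(k)}-y_k .\end{aligned}$$

For $\delta=0$ this field has the torus of equilibria

$$u_j=e^{i\psi_j},\qquad\iota=i,\qquad y_k=e^{ik\cdot\psi}.$$

The linearization is triangular, with normal eigenvalues $-2$ and $-1$. The angles $\psi_j=\arg u_j$ are first integrals. For general $\delta$, their derivatives at points of this torus are $\delta f_j(\psi)$.

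*The resonant system.* Form (8) with $\chi=0$. By Lemma 2, for $\delta=0$ it has a torus of equilibria with coordinates $(\psi,\theta)$, whose normal eigenvalues have negative real parts. Write the $K$-lift as $Z^0+\delta Z^1$. The field $Z^0$ has the form

$$a'=\mathcal C(a)+\mathcal B(a)(b-\pi(a)),\qquad b'=-K(b-\pi(a)).$$

Here $\mathcal C$ is the field (8) at $\delta=0$, $\pi(a)=(a_ka_l)$, and $\mathcal B$ does not depend on $K$. Setting $b=\pi(a)$ gives a torus $N$ of equilibria of $Z^0$. In the variables $(a,b-\pi(a))$, the linearization on $N$ is

$$\begin{pmatrix}d\mathcal C&\mathcal B\\-d\pi\,d\mathcal C&-KI-d\pi\,\mathcal B\end{pmatrix}.$$

As $K\to\infty$, one group of eigenvalues tends to the spectrum of $d\mathcal C$, and the others are $-K+O(1)$, uniformly on $N$. The $d+1$ eigenvalues tending to zero are exactly zero, because $TN$ lies in the kernel. So Lemma 3(b) applies for large $K$.

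Let $\ell$ be one of the covectors $d\psi_j,d\theta$. Then $\ell\,d\mathcal C=0$ on $N$, so the covector

$$\ell\,da+K^{-1}\ell\,\mathcal B\,db$$

annihilates the range of $dZ^0$. Its restriction to $TN$ is $\ell+O(1/K)$. Its value on $Z^1$ is $f_j$ or $0$, respectively. Hence $\Pi Z^1=(f,0)+O(1/K)$ in $C^r$.

Fix $K$ large and then $\delta>0$ small. On $N_\delta$, the field $Z=Z^0+\delta Z^1$ then satisfies

$$\|\delta^{-1}d\psi(Z)-f\|_{C^r}<\eta/2 .$$

Idle variables only add normal eigenvalues $-1$, so they do not affect this choice.

*The method.* Apply Lemma 1 with a ball containing a neighborhood of $N_\delta$. Take $\varepsilon=1/(2\pi k_1)$, where $k_1$ is a large integer. In the time $\varepsilon t$, the variable $\hat z=e^{-i\Omega t}z$ satisfies $\hat z'=Z(\hat z)+O(\varepsilon)$. The same error bound holds for derivatives in $\hat z$. Since $e^{i\Omega/\varepsilon}=I$, the time-$1/\varepsilon$ map of (5) tends in $C^r$ to the time-one map of $Z$ near $N_\delta$.

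By Lemma 3(a), this map has an exponentially attracting torus $N_{\delta,\varepsilon}$, which tends to $N_\delta$ in $C^r$. A short shift of this torus along (5) is invariant under the same map and lies in the same neighborhood. It is therefore contained in $N_{\delta,\varepsilon}$. So the torus is invariant under the flow.

The rotation $e^{i\Omega t}$ preserves $\psi$ and adds $t$ to $\theta$. Thus

$$\dot\theta=1+O(\varepsilon),\qquad\dot\psi=\varepsilon\,d\psi(Z)+O(\varepsilon^2).$$

For small $\varepsilon$ this gives (12) with $\kappa=\varepsilon\delta$. Near the torus, $a_0$ rotates and has modulus close to one. By Lemma 1, the corresponding coordinate of $x$ oscillates without decay. ∎

**Theorem 2.** *The following problem is PSPACE-hard. Given an elementary problem with rational data, and a rational starting point with nonsingular $W$, decide whether $x(t)\to x_*$ along the trajectory of (2).*

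**Proof.** Given a word, take the system of Lemma 5 and apply Lemma 1. In the time $\varepsilon t$, the curve $\hat z=e^{-i\Omega t}z$ satisfies

$$|\hat z'-Z(\hat z)|\le C\varepsilon|\hat z|,$$

where $C$ is polynomial in the length of the word. Take a polynomially large integer $1/\varepsilon$ with $C\varepsilon\le\eta/2$.

The $E_k$ are given by explicit formulas involving square and cube roots. Round their entries to rationals, and define $h$ and $F$ by (7) with the rounded values. For a sufficiently fine rounding the problem remains elementary, with the same pair $(0,\Lambda_*)$.

Keep the old coordinates $z$. The change in the vector field vanishes at $z=0$, and its derivative is at most a polynomial times the rounding error. So inverse polynomial accuracy preserves (11).

Finally, let $(x^0,\Lambda^0)$ be the point with $\zeta=z^0$. Round $x^0$ and $(\Lambda^0)^{1/2}$ to obtain the starting point. For polynomially small $\varepsilon$ and rounding error, $W(0)$ is nonsingular and $|z(0)-z^0|\le\eta$. The whole construction takes polynomial time.

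If the word is accepted, Lemma 5 gives $z\to0$, so $x\to x_*$. If it is rejected, $|a_0|\ge1/2$ forever and $\arg a_0$ increases at a rate close to one. Then $x(t)$ has no limit. ∎

## §3. Examples

The examples below are consequences of Theorem 1. Like all our constructions, they have a small modulus of convexity and attractors close to the solution. We make no claim about typical programs.

**A stable cycle.** For $d=0$ we obtain an elementary problem for which (3) has both an exponentially stable solution and an exponentially stable periodic orbit.

**A strange attractor.** Embed the suspension flow of a hyperbolic automorphism of $\mathbb T^2$ in a chart of $\mathbb T^7$. Extend it to a field $f$ that contracts strongly in the normal directions. There is a neighborhood $U$ of the suspension on whose boundary $f$ points inward. On $U$ there is also a cone field which a fixed time map of $f$ sends strictly into itself, expanding its vectors by a factor greater than two.

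For small $\eta$, both properties hold for the transition maps of (12) in the time $\kappa\theta$. Hence (3) has a compact attracting set, with an open basin, on which every trajectory has an exponentially growing solution of the variational equation.

**Random starts and discrete steps.** The discrete method of [1] is

$$x_{s+1}=x_s-\alpha H_x(x_s,W_s),\qquad W_{s+1}=W_s+\alpha H_W(x_s,W_s). \tag{13}$$

There are constants $c_0,\alpha_0>0$ and elementary problems of arbitrarily large dimension $n$ with the following properties. The condition numbers of $F_{xx}$ and $h_x$ do not depend on $n$. From a standard Gaussian starting point, method (2) converges with probability at most $e^{-c_0n}$. The same bound holds for (13) with any $0<\alpha\le\alpha_0$.

To prove this, take the stable cycle. The points $(x,W)$ above it form a compact set that uniformly attracts a compact neighborhood $U$. Choose $U$ small and $t_0$ large. Then the flow maps $U$ into a compact subset of its interior at all times in $[t_0,t_0+1]$. Moreover, on $[0,t_0]$ one coordinate of $x$ oscillates by a fixed positive amount.

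The Euler polygons converge uniformly on $U\times[0,t_0+1]$. So for small $\alpha$, the iterates from $U$ return to $U$ and oscillate indefinitely. The set $U$ has Gaussian measure $p>0$. For the direct sum of $k$ copies of the problem, the probability of convergence is at most $(1-p)^k$.

The same argument covers any one-step scheme that converges to (2) uniformly on compact sets, such as the extragradient method.

## §4. Generalizations

Theorem 1 depends very little on the particular substitution. Let $M(\lambda)$ be any smooth, symmetric, positive definite operator function on an open subset of the interior of a multiplier cone. Consider the system

$$\dot x=-F_x-h_x^T\lambda,\qquad\dot\lambda^j=M(\lambda^j)h^j(x),\qquad1\le j\le c. \tag{14}$$

A substitution $\lambda=\varphi(w)$ leads to (14) wherever $\varphi_w\varphi_w^T=M(\varphi(w))$. At a point $\lambda_*$ put

$$T(p,q;r)=\langle p,\;dM(\lambda_*)[M(\lambda_*)r]\,q\rangle .$$

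**Theorem 3.** *Suppose that $T$ is not symmetric in all three arguments, and that $T(p,p;p)\ne0$ for some $p$. Then, for every $f,r,\eta$ as in Theorem 1, system (14) has an exponentially attracting invariant torus satisfying (12). One may take $F$ separable, quadratic and strongly convex, and $h$ a linear bijection onto sufficiently many blocks.*

**Proof.** The span of the vectors

$$\big(T(q,r;p),\,T(p,r;q),\,T(p,q;r)\big)\in\mathbb R^3$$

is invariant under permutations of coordinates. By the two assumptions, it contains $(1,1,1)$ and a vector with unequal entries. It is therefore all of $\mathbb R^3$.

In particular, $(0,0,1)$ is a finite combination of such vectors. Replace each group (6) by the corresponding groups, with triples $p,q,r$ in place of $J,J,D$. This proves Step 1 of Lemma 1. The higher Taylor terms of $M$ contribute only to $\mathcal R_\varepsilon$. The rest of the proof is unchanged. ∎

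The first assumption holds at some point exactly when $M^{-1}$ fails to be locally a Hessian.

We finish with a method that does converge. Method (5) of [1] corrects the multiplier equation by a term containing $H_{xx}^{-1}H_x$. Replacing the inverse Hessian by a number $\tau$ gives

$$\dot x=-H_x,\qquad\dot W=2\big(h(x)-\tau\,dh(x)[H_x]\big)W. \tag{15}$$

Its analysis uses a merit function of the type introduced by Di Pillo and Grippo [18], and the standard argument of Łojasiewicz (see [19]).

**Theorem 4.** *In (1), let $F$ and $h$ be real analytic, with blocks of any size, and let $h(\bar x)\prec0$ for some $\bar x$. If $\tau>1/\mu$, then every trajectory of (15) with nonsingular $W(0)$ converges, and $x(t)$ tends to the solution of (1).*

**Proof.** Put $\mathcal E=H-\frac\tau2\|H_x\|^2$. Then $\mathcal E_W=\dot W$ and $\mathcal E_x=(\tau H_{xx}-I)\dot x$, so

$$\dot{\mathcal E}\ge\|\dot W\|^2+(\tau\mu-1)\|\dot x\|^2 .$$

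By strong convexity and strict feasibility, there is $c_1>0$ with

$$\mathcal E+\tfrac12(\tau-1/\mu)\|H_x\|^2\le H(\bar x,W)\le F(\bar x)-c_1\|W\|^2 .$$

Thus $W$ and $H_x$ are bounded. Strong convexity then bounds $x$.

Along the trajectory we therefore have $\|\nabla\mathcal E\|\le C\|(\dot x,\dot W)\|$. Let $\mathcal E_\infty=\lim\mathcal E$. If this value is attained, the trajectory is stationary. Otherwise, Łojasiewicz's inequality gives $(\mathcal E_\infty-\mathcal E)^{1-\beta}\le C\|\nabla\mathcal E\|$ near the compact limit set, for some $0<\beta<1$. Hence the speed is eventually at most a constant times $-\frac d{dt}(\mathcal E_\infty-\mathcal E)^\beta$. The trajectory has finite length and converges. At its limit, $H_x=0$ and $hW=0$.

It remains to prove feasibility. Suppose that a block of the limiting $h$ has positive eigenvalues, the least being $\lambda$. Decompose vectors as $u=u_++u_-$ along the positive and nonpositive eigenspaces, and put $q(u)=\|u_+\|^2-\|u_-\|^2$.

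For $u(t)=W^j(t)\xi$ and all large $t$, the condition $q(u)\ge0$ implies

$$\dot q\ge4\lambda\|u_+\|^2-o(1)\|u\|^2\ge\lambda q .$$

Since $W^j(t)$ is nonsingular, we can choose $\xi$ so that $q>0$ at one such time. Then $u(t)$ is unbounded, which is impossible. The limit thus satisfies all the Kuhn–Tucker conditions. ∎
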